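# WHICH INFORMATION PENALTIES CAN BE OPTIMIZED FOR EVERY DISTRIBUTION? A CLASSIFICATION FOR CATEGORICAL REPRESENTATIONS OF MIXED-TYPE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditional mutual information (CMI) and related quantities are added to training objectives in the expectation that the trained model will be nearly optimal in the population. We determine when this can be guaranteed for every distribution. The objective is a bounded loss plus any linear combination of conditional entropies of learned categorical variables, conditioned on observed categorical or continuous variables. It is minimized over all randomized maps of the input, using i.i.d. data. After discarding terms that involve no learned variable or no continuous variable, there are three regimes. Nonnegative combinations of conditional entropies of categorical variables can be minimized consistently. Nonzero, nonnegative combinations of mutual informations between one variable and a group of others can be minimized to any prescribed tolerance, but not exactly. For every other penalty, all learners suffer a fixed positive error on some distribution, and even the optimal value cannot be estimated. CMI between two learned variables given a continuous one lies in this last regime. A differentiable plug-in objective attains both positive results. The negative results hold for suitable bounded losses when each learned variable has at least three levels. They use singular joint distributions, which we show to be necessary.

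## 1 INTRODUCTION

Many learning problems specify what a representation should reveal and what it should hide. Equalized odds asks that a prediction $V$ be independent of a sensitive attribute $U$ given the outcome $W$ (Hardt et al., 2016). Data repair and invariant learning impose similar relations, with different variables under the learner's control (Pirhadi et al., 2024; Pogodin et al., 2023). A common formulation is

$$\min_q\ \big[R(q)+\lambda I_q(U;V\mid W)\big], \tag{1}$$

where $q$ generates the learned variables, $R$ is the task risk, and $\lambda>0$.

Anonymous (2026) proposes Product-CMI, a differentiable estimator intended for (1), and studies its consistency in all eight categorical–continuous configurations. That analysis concerns a fixed distribution with smooth, positive densities and representations that approach one-hot vectors. It does not say whether the *minimizer* of an estimated objective is good for (1). This is a different question, because an optimizer can select a representation whose dependence on a continuous variable is invisible at the current sample size.

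We answer this question for a class of penalties that extends well beyond CMI. It allows any number of learned categorical variables, any number of observed variables of either type, and coefficients of either sign. The standard is that of Stone (1977): one procedure should work for every distribution. Our contributions are the following.

- **A necessary and sufficient condition:** The penalties that can be optimized to every prescribed tolerance, for every bounded loss, form the union of two explicit cones. Exact consistency is possible on just one of them. Necessity assumes at least three levels per learned variable.
- **A differentiable objective that attains it:** Minimizers of a soft contingency-table objective achieve both positive results. The second cone requires an entropy bonus with a fixed weight. For (1) with only $V$ learned and categorical, $O(\log n)$ gradient steps suffice.
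- **Consequences for CMI:** Learnability of (1) depends on which variables are learned as well as on their types. With only $V$ learned, every tolerance is attainable. With $U$ and $V$ learned jointly, on at least three levels each, and $W$ continuous, some bounded loss produces an error that no learner can remove.

## 2 RELATED WORK

**Information penalties in learning.** Soft plug-in penalties were used for fairness by Kamishima et al. (2012). Xu (2026) characterizes the population trade-off between $I(V;W)$ and $I(U;V\mid W)$ and trains with a soft plug-in estimator for categorical $U$ and $W$. Our estimator is the same construction on refining partitions. On finite alphabets, statistical guarantees are known for the information bottleneck (Shamir et al., 2010) and for optimal privacy mechanisms (Diaz et al., 2020). Rayn et al. (2026) obtain rates for conditional-independence repair under Hölder assumptions. To our knowledge, no earlier work characterizes which information penalties can be optimized without distributional assumptions.

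**Hardness of verifying independence.** Shah & Peters (2020) show that uniformly valid conditional-independence tests have trivial power, by hiding information in low-order digits. Boeken et al. (2026) rule out pointwise consistency for finite-precision tests, and Sutherland (2026) does so for all tests. Sutherland also shows that a fixed dependence threshold restores a positive result. Our lower bounds borrow digit hiding and diagonalization over sample sizes from this literature. Gitiaux & Rangwala (2021) connect fairness certificates to limited information between the input and the representation, and our entropy bonus plays a related role. These results concern verification and do not determine which objectives can be minimized.

**Variational and combinatorial tools.** Our upper bounds use the convergence notion of Mosco (1969) and the classical device of obtaining strong convergence from a strongly convex regularizer. The gradient analysis follows Lu et al. (2018). Our lower bounds use decoy records to control which groups of variables can see a sign. This resembles secret sharing for general access structures (Ito et al., 1987), but needs only three levels regardless of the number of variables.

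## 3 INFORMATION PENALTIES: DIFFERENTIABLE MIXED-TYPE OPTIMIZATION

### 3.1 Population Objective

Consider variables $Z_j$ indexed by a finite disjoint union $\mathcal N=\mathcal L\cup\mathcal D\cup\mathcal C$, and let $N=|\mathcal N|$. The variables in $\mathcal L\neq\emptyset$ are *learned* and categorical. The others are *given*: those in $\mathcal D$ are categorical, and those in $\mathcal C$ are continuous, meaning Euclidean-valued with an unrestricted law. Write $T=Z_{\mathcal L}$ and $G=Z_{\mathcal D\cup\mathcal C}$, and let $K$ be the number of values of $T$.

An observation is $(X,Y,G)\sim P$, with Euclidean input $X$ and label $Y$. A *representation* is a measurable map $q$ from inputs to probability vectors on the values of $T$. The output $T$ is drawn from $q(X)$, independently of $(Y,G)$ given $X$. For $E\subseteq\mathcal N$, define

$$h_E(q)=H(Z_{E\cap\mathcal L}\mid Z_{E\setminus\mathcal L})\in[0,\log K].$$

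An *information penalty* is a combination $\Phi=\sum_E c_Eh_E$ with real coefficients. For a loss $\ell$, the objective and its optimal value are

$$J(q)=R(q)+\Phi(q),\qquad R(q)=\mathbb E\,\ell(Y,T),\qquad J^*=\inf_qJ(q). \tag{2}$$

Call $E$ *active* if it meets both $\mathcal L$ and $\mathcal C$, and *inert* otherwise. A penalty is inert if its coefficients vanish on all active sets.

For $j\notin E$, let $D_{j,E}=h_{E\cup\{j\}}-h_E$. With $L=E\cap\mathcal L$ and $S=E\setminus\mathcal L$, the chain rule gives

$$D_{j,E}=\begin{cases}H(Z_j\mid Z_E),&j\in\mathcal L,\\ -I(Z_j;Z_L\mid Z_S)=H(Z_j\mid Z_E)-H(Z_j\mid Z_S),&j\in\mathcal D,\\ -I(Z_j;Z_L\mid Z_S),&j\in\mathcal C.\end{cases} \tag{3}$$

For categorical $Z_j$, therefore, $D_{j,E}$ is a conditional entropy up to a constant. For every $j$, $-D_{j,E}$ is the mutual information $I(Z_j;Z_E)$ with an inert or constant part removed. Formula (3) stays finite even if that constant is infinite. Define the *prediction cone* and the *concealment cone* by

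$$\begin{aligned}\mathsf{Pred}&=\Big\{\text{inert}+\sum_{j\in\mathcal L\cup\mathcal D}\sum_{E\not\ni j}\gamma_{j,E}D_{j,E}:\ \gamma\ge0\Big\},\\ \mathsf{Conc}&=\Big\{\text{inert}-\sum_{j\in\mathcal N}\sum_{E\not\ni j}\gamma_{j,E}D_{j,E}:\ \gamma\ge0\Big\}.\end{aligned}$$

### 3.2 Differentiable Plug-in Objective

For $X$ and each continuous variable, fix nested finite partitions that generate the Borel sets. A superscript $m$ denotes the cell at level $m$, and categorical variables are left unchanged. Choose $m=m_n\to\infty$ so that $(X^m,G^m)$ has $O(\sqrt n)$ values. Let $\mathcal Q_m$ be the representations that depend only on $X^m$.

From $n$ observations, form the soft table

$$\widehat p_q(t,g)=\frac1n\sum_{i=1}^nq_t(X_i)\,\mathbf 1\{G_i^m=g\}.$$

Let $\widehat J_n(q)$ be the empirical risk plus the penalty evaluated on this table. For CMI, this is a ratio of four local masses as in Product-CMI, with the soft labels averaged outside the logarithm. Define

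$$\Omega(q)=\log K+\mathbb E\sum_tq_t(X)\log q_t(X)\in[0,\log K],$$

and let $\widehat\Omega_n$ be its empirical version. At temperature $\tau\ge0$, the training objective is

$$\widehat F_n(q)=\widehat J_n(q)+\tau\widehat\Omega_n(q),\qquad q\in\mathcal Q_{m_n}. \tag{4}$$

It is differentiable wherever all probabilities are positive.

### 3.3 Practical Implementation

Objective (4) need not be convex. It is convex for concealment penalties with no inert remainder, which include (1) when only $V$ is learned. Let $\widehat p(x)$ be the empirical mass of an input cell $x$.

**Proposition 1 (Gradient convergence).** *Let $\Phi=-\sum\gamma_{j,E}D_{j,E}$ with $\gamma\ge0$. Put $\Lambda=\sum\gamma_{j,E}$ and let $\tau>0$. Starting from uniform probabilities, update the occupied cells by*

$$q_t^+(x)\ \propto\ q_t(x)\exp\Big\{-\frac{1}{(\Lambda+\tau)\widehat p(x)}\frac{\partial\widehat F_n}{\partial q_t(x)}\Big\}.$$

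*After $k\ge1$ steps, the optimization error is at most $(\Lambda+\tau)\big(\frac{\Lambda}{\Lambda+\tau}\big)^k\log K$.*

For a fixed penalty and fixed alphabets, a step takes $O(n)$ operations once the observations have been assigned to cells.

## 4 STATISTICAL GUARANTEES

This section states the results and explains the mechanisms behind them. Appendix A contains the proofs.

### 4.1 Assumptions and Sign Tests

**A1 (Sampling).** The observations are i.i.d. from an arbitrary law $P$.

**A2 (Loss).** The loss is bounded and measurable, and the label space is standard Borel.

**A3 (Alphabets).** Each learned variable has at least three levels, and each given categorical variable has at least two.

Assumption A3 is used only for the negative results.

A *learner* is any sequence of measurable, possibly randomized, rules $\widehat q_n$ that map samples to representations. Fix the variable types, alphabets, and dimensions. We use three notions of success.

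- $\Phi$ is *exactly learnable* if, for every loss, some learner satisfies $J(\widehat q_n)\to J^*$ almost surely under every $P$.
- $\Phi$ is *approximately learnable* if, for every loss and every $\varepsilon>0$, some learner satisfies $\limsup_nJ(\widehat q_n)\le J^*+\varepsilon$ almost surely under every $P$.
- $\Phi$ has an *estimable value* if, for every loss, some estimator converges to $J^*$ almost surely under every $P$.

An *up-set* is a family of active sets that is closed under taking supersets. A *slice* is a family of active sets that all have the same intersection with $\mathcal C$ and that is closed under adding elements of $\mathcal L\cup\mathcal D$. Write $c(\mathcal A)=\sum_{E\in\mathcal A}c_E$.

**Lemma 1 (Sign tests).** *We have $\Phi\in\mathsf{Conc}$ if and only if $c(\mathcal A)\le0$ for every up-set $\mathcal A$. We have $\Phi\in\mathsf{Pred}$ if and only if $c(\mathcal B)\ge0$ for every slice $\mathcal B$. The two cones intersect exactly in the inert penalties.*

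### 4.2 Theoretical Results

Coarsening a continuous variable makes prediction harder, so the plug-in objective is asymptotically conservative on $\mathsf{Pred}$. On $\mathsf{Conc}$, it can be optimistic, and its minimizers can keep moving to finer features of the input. A positive temperature prevents this by making the sequence of minimizers relatively compact.

**Theorem 1 (Plug-in guarantees).** *Suppose A1–A2 hold, and let $\widehat q_n$ minimize (4) up to an error that tends to zero. The following hold almost surely.*

*(a) If $\Phi\in\mathsf{Pred}$ and $\tau=0$, then $J(\widehat q_n)\to J^*$.*

*(b) If $\Phi\in\mathsf{Conc}$ and $\tau>0$ is fixed, then $\limsup_nJ(\widehat q_n)\le J^*+\tau\log K$.*

*(c) If $\Phi$ belongs to either cone, then $\min_{\mathcal Q_{m_n}}\widehat J_n\to J^*$.*

*(d) If $P_{XG}\ll P_X\otimes P_G$ and $\tau=0$, then $J(\widehat q_n)\to J^*$ for every $\Phi$.*

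Our main result is that no other procedure extends (a)–(c) to any further penalty.

**Theorem 2 (Classification).** *Suppose A1–A3 hold, and let $\Phi$ be any information penalty.*

*(i) $\Phi$ is exactly learnable if and only if $\Phi\in\mathsf{Pred}$.*

*(ii) $\Phi$ is approximately learnable if and only if $\Phi\in\mathsf{Pred}\cup\mathsf{Conc}$.*

*(iii) $\Phi$ has an estimable value if and only if $\Phi\in\mathsf{Pred}\cup\mathsf{Conc}$.*

The proof of necessity turns each failed sign test into a distribution. An up-set with positive sum rewards the learner for using an input digit that the continuous variables have just revealed. A slice with negative sum reduces that reward once the digit reaches further variables. We repeat these two events at ever finer scales. Any learner that performs well on laws with bounded densities then makes the wrong choice infinitely often under a single limiting law.

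For a non-inert penalty in $\mathsf{Conc}$, every positive tolerance is attainable but tolerance zero is not. In particular, no temperature schedule makes (4) exactly consistent for all laws and losses, even if the schedule depends on the data.

## 5 CONSEQUENCES FOR CMI OBJECTIVES

If $U$ or $V$ is categorical, (3) shows that $\lambda I(U;V\mid W)$ is an information penalty up to a finite constant.

**Corollary 1 (CMI).** *Suppose A1–A3 hold. In (1), let a nonempty subset of $\{U,V,W\}$ be learned and categorical, and let at least one of $U,V$ be categorical.*

*(a) If all three variables are categorical, the penalty is exactly learnable.*

*(b) If $U$ and $V$ are learned and $W$ is continuous, it is not approximately learnable.*

*(c) In every other such case, it is approximately but not exactly learnable.*

Appendix A.5 gives two further positive results. First, if $W$ is learned and categorical while $U,V$ are continuous, every tolerance is attainable over the laws with $I(U;V)<\infty$. For the remaining laws, (1) is identically infinite. Second, if only $V$ is learned, it may take values in a cube, provided the loss is equicontinuous in $V$. Under that condition, learning $V$ to any tolerance is possible in all eight type configurations.

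Table 1 applies Lemma 1 to other objectives. Its third objective is a Lagrangian of the trade-off studied by Xu (2026). With a continuous target, it is not approximately learnable even for a binary attribute. Replacing the utility term $-I(V;W)$ by a bounded task loss restores approximate learnability.

**Table 1: Learnability under A1–A3.** Here $\lambda>0$, and only $V$ is learned unless stated otherwise.

| Penalty | Types | Learnable |
|---|---|---|
| $H(V)-\lambda I(V;W)$ | any $W$ | exactly |
| $\lambda I(V;U)-I(V;W)$ | $U$ categorical | exactly |
| | $U$ continuous, $W$ categorical | approximately only |
| | $U,W$ continuous | no |
| $\lambda I(U;V\mid W)-I(V;W)$ | $W$ continuous | no |
| $-I(U;V\mid W)$ | $U$ categorical, $W$ continuous | exactly |
| | $U,W$ continuous | no |
| $I(U;V\mid W)+\lambda I(U;W)$ | $U,V$ learned, $W$ continuous, $\lambda\ge1$ | approximately only |
| | the same with $\lambda<1$ | no |

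## 6 DISCUSSION AND LIMITATIONS

Under A1–A3, the signs of finitely many sums of coefficients decide whether an information penalty can be optimized for every distribution. Consistent estimation does not decide this. Every penalty considered here can be estimated consistently at each fixed representation, including the penalties that cannot be optimized.

The guarantees are asymptotic for each law and give no uniform rate. Outside the setting of Proposition 1, Theorem 1 assumes approximate global minimization of (4).

The negative results use a loss that depends on the penalty, and we have not optimized the size of the error. In the hard laws, $X$ and each continuous variable have bounded marginal densities, but the joint law is singular, as Theorem 1(d) requires. These laws do not reveal $G$ to the representation. The positive results allow $X$ to contain $G$, but a promise that it does could make more penalties learnable.

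We do not prove necessity for binary learned variables. Continuous learned variables are treated only in the CMI extension of Section 5.

## REFERENCES

Anonymous. Differentiable estimation of conditional mutual information for mixed-type data. Submission to ICLR 2027, 2026.

P. Boeken, E. Skapinakis, K. Genin, and J. M. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946, 2026.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

M. Diaz, H. Wang, F. P. Calmon, and L. Sankar. On the robustness of information-theoretic privacy measures and mechanisms. *IEEE Transactions on Information Theory*, 2020.

X. Gitiaux and H. Rangwala. Learning smooth and fair representations. In *AISTATS*, 2021.

R. M. Gray. *Entropy and Information Theory*. Springer, second edition, 2011.

M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. In *NeurIPS*, 2016.

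M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. In *IEEE Globecom*, 1987.

T. Kamishima, S. Akaho, H. Asoh, and J. Sakuma. Fairness-aware classifier with prejudice remover regularizer. In *ECML PKDD*, 2012.

H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 2018.

U. Mosco. Convergence of convex sets and of solutions of variational inequalities. *Advances in Mathematics*, 1969.

A. Pirhadi, M. H. Moslemi, A. Cloninger, M. Milani, and B. Salimi. OTClean: Data cleaning for conditional independence violations using optimal transport. *Proceedings of the ACM on Management of Data*, 2024.

R. Pogodin, N. Deka, Y. Li, D. J. Sutherland, V. Veitch, and A. Gretton. Efficient conditionally invariant representation learning. In *ICLR*, 2023.

M. Rayn, A. Lee, W. Cheng, and J. Wong. Conditional independence repair by linearized optimal transport. arXiv:2612.34120, 2026.

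R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 2020.

O. Shamir, S. Sabato, and N. Tishby. Learning and generalization with the information bottleneck. *Theoretical Computer Science*, 2010.

C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 1977.

D. J. Sutherland. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221, 2026.

S. Xu. Separation-utility Pareto frontier: An information-theoretic characterization. arXiv:2602.04408, 2026.

## SUPPLEMENTARY MATERIAL

## A COMPLETE PROOFS

### A.1 Proof of Lemma 1

Modulo inert terms, a penalty is given by its coefficients on the active sets. Regard a dual vector as a function $u$ on the subsets of $\mathcal N$ that vanishes on inert sets. Its pairing with $D_{j,E}$ is $u(E\cup\{j\})-u(E)$.

All these pairings are nonnegative exactly when $u$ is nondecreasing. Such a $u$ is nonnegative, and its level sets express it as a nonnegative combination of indicators of up-sets. Conversely, each such indicator is nondecreasing. Farkas' lemma gives the test for $\mathsf{Conc}$.

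The pairings with $j\in\mathcal L\cup\mathcal D$ are nonnegative exactly when $u$ is nondecreasing in those coordinates. In that case $u(E)\ge u(E\cap\mathcal C)=0$. Splitting each level set according to $E\cap\mathcal C$ expresses $u$ as a nonnegative combination of indicators of slices. Each such indicator has the required monotonicity, so Farkas' lemma gives the test for $\mathsf{Pred}$.

Every up-set is a disjoint union of slices. If both tests hold, all up-set sums therefore vanish. For active $E$,

$$c_E=c(\{E':E'\supseteq E\})-c(\{E':E'\supsetneq E\}), \tag{5}$$

so the penalty is inert. ∎

### A.2 Proof of Theorem 1

Let $\Phi_m$, $J_m$, and $D^m_{j,E}$ denote the population quantities with $G$ replaced by $G^m$. The index $m=\infty$ denotes the original quantities. Representations form a closed, bounded, convex subset of $L^2(P_X;\mathbb R^K)$, which is weakly sequentially compact. The risk is weakly continuous, and so is the joint law of $(T,G^k)$ for each finite $k$.

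**Continuity.** Each $h_E$ is the expectation of a fixed continuous function of $\mathbb E[q(X)\mid Z_{E\setminus\mathcal L}]$. Take a concave modulus of continuity for these functions and apply Jensen's inequality. This gives a continuous nondecreasing function $\omega$ with $\omega(0)=0$, depending only on $c$ and the alphabets, such that

$$|\Phi_m(q)-\Phi_m(q')|\le\omega\big(\tfrac12\mathbb E\|q(X)-q'(X)\|_1\big),\qquad m\le\infty. \tag{6}$$

Martingale convergence gives $\Phi_m(q)\to\Phi(q)$. It also gives $q^m:=\mathbb E[q(X)\mid X^m]\to q$ in $L^2$. Hence

$$J_m(q^m)\to J(q),\qquad\Omega(q^m)\to\Omega(q). \tag{7}$$

**Sampling error.** Let $\mathbb P_n$ be the empirical law, and put

$$\rho_n=\sum_{x,g}\big|(\mathbb P_n-P)\{X^m=x,G^m=g\}\big|+\sum_{x,t}\big|(\mathbb P_n-P)[\mathbf 1\{X^m=x\}\ell(Y,t)]\big|.$$

There are $O(\sqrt n)$ cells, so Cauchy–Schwarz gives $\mathbb E\rho_n=O(n^{-1/4})$. Changing one observation changes $\rho_n$ by $O(1/n)$. McDiarmid's inequality and Borel–Cantelli then give $\rho_n=O(n^{-1/4})$ almost surely.

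For every $q\in\mathcal Q_m$, the empirical and population tables are within $\rho_n$ in $\ell^1$. Two laws on $k$ points at $\ell^1$ distance $\rho\le1/2$ have entropies within $\rho\log(k/\rho)$ (Cover & Thomas, 2006, Theorem 17.3.3). Therefore, almost surely,

$$\sup_{q\in\mathcal Q_{m_n}}\big(|\widehat J_n(q)-J_{m_n}(q)|+|\widehat\Omega_n(q)-\Omega(q)|\big)\to0. \tag{8}$$

We work on this event from now on. Combining (7) and (8),

$$\limsup_n\big[J_{m_n}(\widehat q_n)+\tau\Omega(\widehat q_n)\big]\le F^*:=\inf_q\,[J(q)+\tau\Omega(q)]. \tag{9}$$

**Part (a).** Inert terms do not depend on $m$. For $j\in\mathcal L$, conditioning gives $D^m_{j,E}\ge D_{j,E}$. For $j\in\mathcal D$, (3) gives

$$D^m_{j,E}\ge D_{j,E}-\big[H(Z_j\mid Z_S^m)-H(Z_j\mid Z_S)\big].$$

The bracket does not depend on $q$ and tends to zero. Thus $J\le J_m+o(1)$ uniformly in $q$, and (9) proves (a).

**Part (b).** We first show that, for $\Phi\in\mathsf{Conc}$,

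$$q_n\rightharpoonup q\quad\Longrightarrow\quad\liminf_nJ_{m_n}(q_n)\ge J(q). \tag{10}$$

The risk and the inert terms are weakly continuous, so it suffices to treat each $-D_{j,E}$. For $j\in\mathcal L$ and $m\ge k$,

$$-D^m_{j,E}\ge-H(Z_j\mid Z_L,Z_S^k).$$

The right side is weakly continuous in the representation. Letting $n\to\infty$ and then $k\to\infty$ gives the claim. For a given variable $j$ and $m\ge\max(k,l)$,

$$-D^m_{j,E}\ge I(Z_j^k;Z_L\mid Z_S^m)\ge H(Z_j^k\mid Z_S)-H(Z_j^k\mid Z_L,Z_S^l).$$

The right side is again weakly continuous. Letting $n\to\infty$ and then $l\to\infty$ gives the lower bound

$$I_q(Z_j^k;Z_L\mid Z_S)=H_q(Z_L\mid Z_S)-H_q(Z_L\mid Z_j^k,Z_S).$$

This tends to $-D_{j,E}(q)$ as $k\to\infty$, which proves (10). The same argument applies along subsequences.

Every subsequence of $(\widehat q_n)$ has a further subsequence with a weak limit $q$. The functional $\Omega$ is convex and continuous, hence weakly lower semicontinuous. Together with (9), (10), and $\tau>0$, this forces $J(q)+\tau\Omega(q)=F^*$ and $\Omega(\widehat q_n)\to\Omega(q)$ along that subsequence.

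The Hessian of $\sum_tq_t\log q_t$ dominates the identity, so

$$\tfrac18\|\widehat q_n-q\|_{L^2}^2\le\tfrac12\Omega(\widehat q_n)+\tfrac12\Omega(q)-\Omega\big(\tfrac{\widehat q_n+q}{2}\big).$$

By weak lower semicontinuity, the right side has limit superior at most zero. The convergence is therefore strong, and (6) gives

$$J(\widehat q_n)\to J(q)\le F^*\le J^*+\tau\log K.$$

Since the initial subsequence was arbitrary, (b) follows.

**Part (c).** Equations (7) and (8) give $\limsup_n\min\widehat J_n\le J^*$. On $\mathsf{Pred}$, the matching lower bound follows from $J\le J_m+o(1)$. On $\mathsf{Conc}$, it follows by applying (10) to weakly convergent subsequences of minimizers.

**Part (d).** Let $r$ be the density of $P_{XG}$ with respect to $P_X\otimes P_G$. Then

$$\mathbb E[q(X)\mid G=g]=\int q(x)r(x,g)\,P_X(dx).$$

Representations are uniformly bounded, and $r(\cdot,g)$ is integrable for almost every $g$. Weak convergence of representations thus implies almost sure convergence, and hence $L^1$ convergence, of these conditional expectations. They consequently form a compact subset of $L^1$.

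The contractions $\mathbb E[\,\cdot\mid Z_S^m]$ converge to $\mathbb E[\,\cdot\mid Z_S]$ uniformly on compact subsets of $L^1$. Hence $\sup_q|J_m(q)-J(q)|\to0$, and (9) proves (d). ∎

### A.3 A Family of Hard Distributions

By A3, we may assume that each learned alphabet contains $\{-1,0,1\}$ and each given categorical alphabet contains $\{0,1\}$.

We encode a finite label together with an infinite sequence of signs as a point of $[0,1]$. The label selects a subinterval, and the signs give the binary expansion within it. Any further Euclidean coordinates are independent and uniform. Averaging $q$ over such input coordinates leaves $J$ unchanged, so we ignore them.

**Parameters.** Fix $\alpha\in(0,1)$, $\pi\in[0,1)$, and an up-set $\mathcal A_1$. If $\pi>0$, also fix a slice $\mathcal B$ with continuous part $C$, and let $\mathcal A_2$ consist of all supersets of its members. Every $E\in\mathcal A_2$ satisfies $E\cap\mathcal C\supseteq C$, with equality exactly when $E\in\mathcal B$. Put

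$$w=-(1-\pi)c(\mathcal A_1)-\pi c(\mathcal A_2),\qquad\eta=-\pi c(\mathcal B),\qquad e=\Big(1+2^N\sum_E|c_E|\Big)\alpha.$$

The remaining *hidden parameters* are key lengths $s_j\ge1$, tables $\kappa_{ij}:\{\pm1\}^{s_j}\to\{\pm1\}$ for $i\in\mathcal C$, and numbers $0<\delta_j\le\alpha2^{-j}$, for $j\ge1$.

**Distributions.** For $1\le k\le\infty$, a record from $P_k$ is generated as follows.

1. Draw independent fair signs $\sigma,\xi_0,\xi_1,\ldots$ and an independent type $a\in\{1,2\}$ with $\mathbb P(a=2)=\pi$. Write $\xi=(\xi_1,\xi_2,\ldots)$.
2. Independently, with probability $\alpha$, declare the record *free*. In that case set $B=\mathcal N$ and $Y_0=\mathrm{free}$. Otherwise the record is a *decoy*: draw $B$ uniformly from the subsets of $\mathcal N$ that are not in $\mathcal A_a$, and set $Y_0=(\sigma\mathbf 1\{j\in B\})_{j\in\mathcal L}$. The input is $X=(Y_0,\xi)$.
3. For $i\in\mathcal D$, set $Z_i=\mathbf 1\{i\in B\}$. For $i\in\mathcal C$, set $Z_i=(\mathbf 1\{i\in B\},a,R_i)$, where $R_i$ is a sequence of blocks of signs. Block $j$ consists of a key $\chi_{ij}$ of $s_j$ fresh fair signs, followed by the sign $\kappa_{ij}(\chi_{ij})\xi_j$. When $a=2$ and $i\in C$, use $\xi_{j-1}$ in place of $\xi_j$. If $k<\infty$, replace everything after block $k$ by fresh fair signs.
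4. The label is $Y=(Y_0,Y_1)$. In *design I*, $Y_1=\eta/8$. In *design II*, $Y_1$ is a sign with conditional mean $\sum_{j=1}^{k+1}\delta_j\xi_j$ given all the other variables.

The law of $X$ does not depend on $k$ or on the hidden parameters. For finite $k$, the law $P_k$ has a bounded density with respect to Lebesgue and counting measure.

**Loss.** An output $t$ is *obedient* if $t=Y_0$ on a decoy, or if $t=\pm\mathbf 1$ on a free record. Let $s(\pm\mathbf 1)=\pm1$, and let $s(t)=0$ for all other $t$. Define

$$\ell(Y,t)=M\,\mathbf 1\{t\text{ is not obedient}\}-\mathbf 1\{Y_0=\mathrm{free}\}\,Y_1s(t).$$

Choose $M$ so that $Mp-\omega(p)\ge p-\alpha^2$ for all $p\in[0,1]$. This is possible because $\omega$ is continuous and vanishes at zero.

For a representation $q$, let $p_q$ be the probability of a disobedient output, and let $f_q(\xi)=\mathbb E[s(T)\mid\xi,\mathrm{free}]$. Every measurable $f$ with values in $[-1,1]$ equals $f_q$ for some obedient $q$.

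A sign with mean $x$ has entropy $\log2-\psi(x)$, where

$$\psi(x)=\sum_{r\ge1}\frac{x^{2r}}{2r(2r-1)},\qquad\frac{x^2}2\le\psi(x)\le x^2\log2.$$

The function $\psi$ is convex, and $\psi(\pm1)=\log2$. Define

$$\begin{aligned}\Psi_k(f)&=\mathbb E\,\psi\big(\mathbb E[f\mid\xi_1,\ldots,\xi_k]\big),\\ \Gamma_k(f)&=(w-\eta)\Psi_k(f)+\eta\Psi_{k-1}(f)-\mathbb E[Y_1f(\xi)].\end{aligned}$$

Here $\Psi_0(f)=\psi(\mathbb Ef)$, and $\infty-1=\infty$.

**Lemma 2 (Reduction to one sign).** *There is a constant $J_0$, independent of $k$ and of the hidden parameters, such that under $P_k$*

$$J(q)\ge J_0+\alpha\{\Gamma_k(f_q)-e\}+p_q\quad\text{for every }q, \tag{11}$$

$$J(q)\le J_0+\alpha\{\Gamma_k(f_q)+e\}\quad\text{for every obedient }q. \tag{12}$$

*Proof.* First let $q$ be obedient, and write $f=f_q$. Set $\tilde\sigma=\sigma$ on decoys and $\tilde\sigma=s(T)$ on free records. Then $Z_j=\tilde\sigma\mathbf 1\{j\in B\}$ for all $j\in\mathcal L$.

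Fix $E$ with $L=E\cap\mathcal L\ne\emptyset$, and put $S=E\setminus\mathcal L$. The vector $Z_L$ records $B\cap L$ and, when this set is nonempty, the sign $\tilde\sigma$. When the set is empty, the record is a decoy and $\tilde\sigma$ is conditionally fair. Thus

$$h_E(q)=H(B\cap L\mid Z_S)+\mathbb P(B\cap L\ne\emptyset)\log2-\mathbb E\,\psi(b_E), \tag{13}$$

where $b_E=\mathbb E[\tilde\sigma\mid B\cap L,Z_S]$.

Each continuous variable displays $a$, and the sequences $R_i$ are jointly independent of $B$ given $a$. The first two terms of (13) therefore depend only on the law of $(a,B)$. Let $J_0$ be their sum over $E$ with weights $c_E$.

The conditioning in $b_E$ reveals $B\cap E$. If $B\not\supseteq E$, the record is known to be a decoy, so $b_E=0$. If $E$ is active and $B\supseteq E$, then

$$b_E=\frac{\alpha}{\mathbb P(B\supseteq E\mid a)}\,\mathbb E[f(\xi)\mid a,R_{E\cap\mathcal C}].$$

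There are three cases.

- *Active $E\in\mathcal A_a$.* No decoy of type $a$ has $B\supseteq E$, because $\mathcal A_a$ is an up-set. Hence $\mathbb P(B\supseteq E\mid a)=\alpha$. With the tables fixed, $R_{E\cap\mathcal C}$ is equivalent to $\xi_1,\ldots,\xi_k$ together with independent noise. The only exception is $a=2$ and $E\in\mathcal B$, where the list stops at $\xi_{k-1}$. Thus $\mathbb E[\psi(b_E)\mid a]$ equals $\alpha\Psi_k(f)$, or $\alpha\Psi_{k-1}(f)$ in the exceptional case.
- *Active $E\notin\mathcal A_a$.* A decoy has $B=E$ with probability at least $2^{-N}$, and every free record has $B\supseteq E$. Hence $\mathbb P(B\supseteq E\mid a)\ge2^{-N}$. Since $\psi(x)\le x^2$, we get $\mathbb E[\psi(b_E)\mid a]\le2^N\alpha^2$.
- *Inert $E$.* The conditioning reveals only $B\cap E$, and $E$ lies in neither up-set. The preceding argument, without conditioning on $a$, gives $\mathbb E\psi(b_E)\le2^N\alpha^2$.

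The risk of $q$ is $-\alpha\mathbb E[Y_1f]$. Summing (13) therefore gives

$$|J(q)-J_0-\alpha\Gamma_k(f)|\le2^N\alpha^2\sum_E|c_E|, \tag{14}$$

which implies (12).

For general $q$, replace each disobedient output by $Y_0$ on a decoy, and by a fair choice of $\pm\mathbf 1$ on a free record. The resulting $q'$ is obedient and satisfies $f_{q'}=f_q$. By (6) and the choice of $M$,

$$J(q)\ge J(q')+Mp_q-\omega(p_q)\ge J(q')+p_q-\alpha^2.$$

Together with (14), this proves (11). ∎

**Lemma 3 (Passing to one distribution).** *Let $\mathsf S_n$ be possibly randomized statistics of the first $n$ observations, and let $\mathsf E_1,\mathsf E_2,\ldots$ be fixed measurable sets. Suppose that, for every finite $k$ and every choice of hidden parameters, $\mathsf S_n\in\mathsf E_k$ with probability tending to one under $P_k$. Then there are hidden parameters and sample sizes $n_1<n_2<\cdots$ such that, almost surely under $P_\infty$, $\mathsf S_{n_k}\in\mathsf E_k$ for all large $k$.*

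*Proof.* The law $P_k$ involves only $s_1,\ldots,s_k$, the corresponding tables, and $\delta_1,\ldots,\delta_{k+1}$. Start with $s_1=1$, $\delta_1=\alpha/2$, $\delta_2=\alpha/4$, and $n_0=0$.

At step $k$, there are finitely many choices for the tables of the first $k$ blocks. Choose $n_k>n_{k-1}$ so that, for all these choices, $\mathsf S_{n_k}\notin\mathsf E_k$ has probability at most $2^{-k}$ under $P_k$. Then choose $s_{k+1}$ and $\delta_{k+2}$ so that

$$Nn_k^2\,2^{-s_{k+1}}\le2^{-k},\qquad\delta_{k+2}=\alpha2^{-k-2}/n_k.$$

Now draw all table entries as independent fair signs, and condition on the tables of the first $k$ blocks. We couple $n_k$ records from $P_k$ with $n_k$ records from the random law $P_\infty$, revealing each later table entry only when it is needed.

Whenever a key occurs for the first time, its table entry is a fresh fair sign. The last sign of that block is then also fresh and fair, and it can be taken equal to the corresponding sign under $P_k$. The probability that a key repeats in any later block is at most

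$$\sum_{j\ge k}Nn_k^2\,2^{-s_{j+1}}\le2^{1-k}.$$

In design II, the labels can be coupled to agree except with probability $n_k\sum_{j\ge k+2}\delta_j\le2^{-k}$. In design I, they always agree.

Under the joint law of the tables and the data, it follows that $\mathbb P(\mathsf S_{n_k}\notin\mathsf E_k)\le4\cdot2^{-k}$. By Borel–Cantelli, almost surely only finitely many of these events occur. By Fubini's theorem, the same is true for some fixed choice of tables. ∎

### A.4 Proof of Theorem 2

Theorem 1 proves sufficiency in all three parts. Necessity follows from the two cases below.

**Penalties outside both cones.** By Lemma 1, there are an up-set $\mathcal A_1$ with $c(\mathcal A_1)>0$ and a slice $\mathcal B$ with $c(\mathcal B)<0$. For small $\pi>0$, we have $w<0<\eta$. Use design I, and choose $\alpha$ so small that $2e\le\eta/32$. Write $\mu=\mathbb Ef_q$.

For finite $k$, we have $\Gamma_k(\xi_k)=(w-\eta)\log2$. Since $\Psi_k\le\log2$ and $\Psi_{k-1}(f_q)\ge\psi(\mu)\ge\mu^2/2$,

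$$\Gamma_k(f_q)-\Gamma_k(\xi_k)\ge\eta\Big(\frac{\mu^2}2-\frac\mu8\Big)\ge\frac\eta{16}\qquad\text{if }\mu\ge\tfrac12.$$

For $k=\infty$, the function $\Gamma_\infty(f)=w\Psi_\infty(f)-\eta\,\mathbb Ef/8$ is minimized at $f\equiv1$, and

$$\Gamma_\infty(f_q)-\Gamma_\infty(1)\ge\frac{\eta(1-\mu)}8\ge\frac\eta{16}\qquad\text{if }\mu<\tfrac12.$$

By Lemma 2, $J(q)-J^*\ge\alpha\eta/32$ in both situations.

Suppose that a learner attains a tolerance $\varepsilon<\alpha\eta/32$ under every law. Under each $P_k$ with $k$ finite, its output must satisfy $\mu<1/2$ with probability tending to one. Lemma 3 then gives a law $P_\infty$ under which $\mu<1/2$ infinitely often, almost surely. The excess objective at those sample sizes is at least $\alpha\eta/32$, a contradiction. Hence $\Phi$ is not approximately learnable.

For the optimal value, Lemma 2 gives

$$\begin{aligned}J^*(P_k)&\le J_0+\alpha\{(w-\eta)\log2+e\}\qquad(k<\infty),\\ J^*(P_\infty)&\ge J_0+\alpha\{w\log2-\eta/8-e\}.\end{aligned}$$

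The second bound exceeds the first, and neither depends on $k$ or the hidden parameters. Fix a threshold strictly between them. A consistent estimator falls below this threshold with probability tending to one under each $P_k$. By Lemma 3, it falls below the threshold infinitely often under some $P_\infty$. Thus the value is not estimable.

**Penalties in $\mathsf{Conc}\setminus\mathsf{Pred}$.** Such a penalty is not inert. By (5) and Lemma 1, some up-set satisfies $c(\mathcal A_1)<0$. Take $\pi=0$, so that $w>0$ and $\eta=0$. With design II,

$$\Gamma_k(f)=w\Psi_k(f)-\sum_{j=1}^{k+1}\delta_j\mathbb E[\xi_jf]\ge w\Psi_k(f)-\alpha,\qquad\Gamma_k(0)=0.$$

Choose $\alpha$ so small that $5e+\sqrt{8e/w}\le1/2$ and $3e\le w/16$. We claim that, under $P_k$ with $k$ finite,

$$J(q)\le J^*+\alpha^2\delta_{k+1}\quad\Longrightarrow\quad\mathbb E[\xi_{k+1}f_q]\ge\tfrac12. \tag{15}$$

Assume the left side. Comparing (11) with (12) at $f=0$ gives

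$$w\Psi_k(f_q)+p_q/\alpha\le2e+2\alpha\le4e.$$

Let $\bar q$ be the conditional mean of $q$ on free records given $\xi_1,\ldots,\xi_k$. Put

$$g=\bar q_{\mathbf 1}-\bar q_{-\mathbf 1},\qquad v=\min(\bar q_{\mathbf 1},\bar q_{-\mathbf 1}).$$

Then $\mathbb E|g|\le\sqrt{2\Psi_k(f_q)}\le\sqrt{8e/w}$. A free record has a disobedient output with probability at most $p_q/\alpha\le4e$. Therefore

$$2\,\mathbb Ev=\mathbb E[\bar q_{\mathbf 1}+\bar q_{-\mathbf 1}]-\mathbb E|g|\ge1-4e-\sqrt{8e/w}.$$

Define $q'$ to equal $q$ on decoys. On free records, set $q'_{\pm\mathbf 1}=\bar q_{\pm\mathbf 1}\pm v\xi_{k+1}$, and set $q'_t=\bar q_t$ for all other $t$. By the definition of $v$, this is a valid representation.

Under $P_k$, the given variables depend on $\xi$ only through $\xi_1,\ldots,\xi_k$. Thus $q$ and $q'$ induce the same law of $(T,G)$ and have the same penalty. They also have the same probability of disobedience and the same values of $\mathbb E[\xi_jf]$ for $j\le k$. Consequently,

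$$\alpha^2\delta_{k+1}\ge J(q)-J(q')=\alpha\delta_{k+1}\big(2\,\mathbb Ev-\mathbb E[\xi_{k+1}f_q]\big).$$

Since $\alpha\le e$, we obtain $\mathbb E[\xi_{k+1}f_q]\ge1-5e-\sqrt{8e/w}\ge1/2$. This proves (15).

An exactly consistent learner satisfies the left side of (15) with probability tending to one under each $P_k$. By Lemma 3, under some $P_\infty$ its output almost surely satisfies $\mathbb Ef_q^2\ge1/4$ infinitely often. At those sample sizes $\Psi_\infty(f_q)\ge1/8$, and Lemma 2 gives

$$J(q)-J^*\ge\alpha(w/8-\alpha-2e)\ge\alpha w/16>0.$$

Hence $\Phi$ is not exactly learnable. ∎

### A.5 Proofs of Proposition 1 and the CMI Results

**Proof of Proposition 1.** All entropies in this proof refer to the empirical joint law of $(X^m,G^m,T)$, which is linear in $q$. Entropy and conditional entropy are concave in the joint law. Up to constants, $D_{j,E}=H(Z_j\mid Z_E)$ and

$$\widehat\Omega_n+D_{j,E}=-H(X^m,G^m,T\mid Z_{E\cup\{j\}})-H(Z_E).$$

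Thus $-D_{j,E}$ and $\widehat\Omega_n+D_{j,E}$ are both convex. With $\beta=\Lambda+\tau$, it follows that $\widehat F_n-\tau\widehat\Omega_n$ and $\beta\widehat\Omega_n-\widehat F_n$ are convex.

Let $d(r,q)=\sum_x\widehat p(x)\,\mathrm{KL}(r(x)\,\|\,q(x))$ be the Bregman divergence of $\widehat\Omega_n$. The update $q^+$ has positive entries and minimizes $r\mapsto\langle\nabla\widehat F_n(q),r\rangle+\beta d(r,q)$. For every $r$,

$$\begin{aligned}\widehat F_n(q^+)&\le\widehat F_n(q)+\langle\nabla\widehat F_n(q),q^+-q\rangle+\beta d(q^+,q)\\ &=\widehat F_n(q)+\langle\nabla\widehat F_n(q),r-q\rangle+\beta d(r,q)-\beta d(r,q^+)\\ &\le\widehat F_n(r)+\Lambda d(r,q)-\beta d(r,q^+).\end{aligned}$$

Take $r$ to be a minimizer. Then $d(r,q^+)\le(\Lambda/\beta)\,d(r,q)$ and $\widehat F_n(q^+)-\widehat F_n(r)\le\Lambda d(r,q)$. Initially $d(r,q)\le\log K$, and iterating gives the bound. ∎

**Proof of Corollary 1.** By (3), the penalty equals

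$$\Phi=\lambda(h_{UW}+h_{VW}-h_{UVW}-h_W) \tag{16}$$

up to a finite constant. The singleton $\{W\}$ is always inert. If all variables are categorical, the whole penalty is inert, which gives (a).

Otherwise $\{U,V,W\}$ is active and forms a slice with sum $-\lambda$, so $\Phi\notin\mathsf{Pred}$. Every nonempty up-set contains $\{U,V,W\}$. An up-set with positive sum therefore exists exactly when both $\{U,W\}$ and $\{V,W\}$ are active. Since $U$ or $V$ is categorical, this happens exactly when both are learned and $W$ is continuous. Theorem 2 now gives (b) and (c). ∎

**Learned $W$ with continuous $U,V$.** With $\Phi$ as in (16), the chain rule gives $\lambda I(U;V\mid W)=\lambda I(U;V)+\Phi$, and the same identity holds at each resolution. If $I(U;V)=\infty$, the objective is infinite for every $q$.

Otherwise, data processing gives, for $m\ge k$,

$$\Phi_m\ge\Phi_k-\lambda\big[I(U;V)-I(U^k;V^k)\big].$$

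The bracket tends to zero as $k\to\infty$, because mutual information is the increasing limit along generating partitions (Gray, 2011). Since $\Phi_k$ is weakly continuous and converges pointwise to $\Phi$, (10) holds. That was the only use of cone membership in Theorem 1(b), so its conclusion applies.

**Learned continuous $V$.** Suppose only $V$ is learned, $V\in[0,1]^d$, and the functions $\ell(y,\cdot)$ are equicontinuous. Given $\varepsilon>0$, rounding $V$ to a sufficiently fine finite grid raises the risk by at most $\varepsilon/2$ under every law. By data processing, rounding does not raise $I(U;V\mid W)$. Applying Theorem 1(b) on that grid, with $\tau\log K\le\varepsilon/2$, attains tolerance $\varepsilon$. ∎
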